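\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Revenue Cost of Partial Integration in MEV-Boost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the hybrid auction of Pai and Resnick, a winning integrated builder pays the second-highest bid, while a winning independent searcher pays its own bid. With i.i.d.\ private values, revenue is the same whether everyone is integrated or no one is. We ask how much of it can be lost in between. The fraction that survives in the worst case is exactly the probability that two distinct, randomly chosen bidders are of the same kind.

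More generally, let bidder $i$ pay the second-highest bid plus a share $\alpha_i$ of its winning margin. We find the exact worst case when there are two distinct shares, and when there are any number of shares that satisfy a separation condition. With $n$ bidders and any $K$ distinct shares, the worst case is within $2(K-1)/n$ of the average, over pairs of bidders, of the smaller share divided by the larger. The guarantees hold for every bounded value distribution with zero in its support, and in every equilibrium in which no one overbids and integrated builders bid truthfully, with ties going to the higher value.
\end{abstract}
\maketitle

\section{Introduction}

A searcher who finds a profitable trade on Ethereum has two routes into the next block. It can send the trade to a neutral builder along with a tip, or it can run its own builder and bid in the MEV-Boost auction directly. \citet{pr} observed that the two routes come with different payment rules. The tip is fixed before the competition is seen, so the independent searcher pays its bid. The integrated builder can stop as soon as it has passed its rivals, so it pays the second price. They modeled this as a \emph{hybrid auction} and studied what it costs the independent searcher.

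But what does it cost the selling side? Suppose that all $n$ bidders draw their values from one distribution, so that they differ only in how they pay. If none is integrated the auction is first-price, and if all are it is second-price. Either way, expected revenue is the expected second-highest value, which we call $R_0$. Revenue equivalence does not cover the markets in between, because there the highest value need not win.

We show that with $n_A$ integrated and $n_B$ independent bidders, equilibrium revenue is at least
\begin{equation}\label{eq:herf}
\frac{n_A(n_A-1)+n_B(n_B-1)}{n(n-1)}\,R_0 ,
\end{equation}
and that this constant cannot be improved for any $n_A$ and $n_B$. It is a Herfindahl index of organizational form. One integrated builder among ten bidders can cost up to a fifth of the revenue, and so can one independent searcher among ten. An evenly split market can lose about half, however large it is.

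Payment rules can also lie between the two extremes. For instance, a builder may refund part of the amount by which a tip exceeded the runner-up. We therefore let a winning bidder $i$ pay the second price plus a share $\alpha_i\in[0,1]$ of its winning margin. Suppose $n_A$ bidders have share $\alpha_A$ and $n_B$ have share $\alpha_B>\alpha_A$, and let $r=\alpha_A/\alpha_B$. Then the worst-case fraction of $R_0$ is exactly
\begin{equation}\label{eq:two}
\frac{\binom{n_A}{2}+\binom{n_B}{2}+n_A(n_B-1)\,r+n_A\,(n_Ar-n_A+1)^+}{\binom n2}.
\end{equation}
Only the ratio of the shares matters. In particular, when the first group is fully integrated, refunding $99$ percent of the margin to the second group leaves the worst case at \eqref{eq:herf}. Proposition \ref{prop:exact} also gives the exact worst case for any number of groups whose shares are separated, and determines it to within $2(K-1)/n$ for any $K$ groups.

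These results are for bounded value distributions with zero in their support, and for equilibria without overbidding in which integrated builders bid truthfully. Ties go to the higher value. We do not require a density or regularity, and equilibria may be mixed or asymmetric.

The closest earlier work concerns the case of shares $0$ and $1$. With a single integrated builder, the hybrid auction is a first-price auction with a right of first refusal, as in \citet{aw} and \citet{bp}. \citet{mps} allow several fast builders to see the slow builders' bids, and find in their model that a proposer who can commit does best by disclosing nothing. Our question is how large the loss can be, and to our knowledge no tight bound was known. Prices between the first and the second, with one share common to all bidders, appear in \citet{gvd}, and \citet{bbs} bound their welfare loss. \citet{hht} prove constant-factor revenue guarantees for auctions with a common payment format and asymmetric, regular distributions. Here the distributions are symmetric and the formats are not.

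We borrow two tools. One is the payment identity of \citet{myerson}. The other is the wage competition equilibrium of \citet{bl}, which becomes our worst case after a change of variables. The main new step is Lemma \ref{lem:pair}, which bounds revenue in terms of the two bidders with the highest values even when neither of them wins.

\section{The Hybrid Auction}

There are $n\ge2$ risk-neutral bidders. Their private values $v_1,\dots,v_n$ are independent draws from a CDF $F$ on a bounded interval $[0,\bar v]$. We assume that $0$ is in the support of $F$ and that $F(0)<1$. Atoms are allowed. Write $v_{(2)}$ for the second-highest value and $R_0=\E[v_{(2)}]$. The bidders have commonly known shares $0\le\alpha_1\le\dots\le\alpha_n\le1$, and the auction runs as follows:
\begin{enumerate}
\item Bidders simultaneously submit nonnegative bids for one item.
\item The highest bid wins. Ties go to the higher value, and remaining ties are broken uniformly at random.\footnote{This device for handling atoms follows \citet{mr}. An equilibrium under another tie rule, in which ties for the highest bid have probability zero, is also an equilibrium under this one. The reason is that the gain from winning a tie can be approximated by bidding slightly more.}
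\item If $i$ wins, it pays $\alpha_i$ times its own bid plus $1-\alpha_i$ times the highest other bid.
\end{enumerate}

Shares $0$ and $1$ give the integrated and non-integrated builders of \citet{pr}, with a common value distribution. A share in between describes a searcher who is refunded the fraction $1-\alpha_i$ of its winning margin. Revenue, written $\Rev$, is the expected net payment of the winner. All of it reaches the proposer if neutral builders pass on what they receive. We return to the other case in Observation \ref{obs:proposer}.

By an \emph{equilibrium} we mean a Bayes--Nash equilibrium, possibly mixed, in which no one bids above its value and bidders with share $0$ bid their values. Both restrictions only remove weakly dominated strategies. The object of interest is
\[
\gamma(\alpha)=\inf \frac{\Rev}{R_0},
\]
where the infimum is over all $F$ as above and all equilibria for $F$. We do not need an existence theorem, since the equilibria used for upper bounds are explicit. A \emph{tier} is a maximal set of bidders with the same share. We write $K$ for the number of tiers and $m_j$ for the size of $j$'s tier.

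\subsection{Scores}
Fix $F$ and an equilibrium. We first replace bids by ranks, which have no atoms. Give each bidder an independent uniform tie-breaker, and order the triples (bid, value, tie-breaker) lexicographically. Let $\nu$ be the average of the $n$ laws of these triples. The \emph{score} $T_i$ of bidder $i$ is the $\nu$-measure of the triples below its own.

Let $G_i$ be the CDF of $T_i$. Since $\nu$ has no atoms, $\frac1n\sum_iG_i(t)=t$ on $[0,1]$, so each $G_i$ is Lipschitz. Almost surely the highest score wins and $i$'s bid is $b(T_i)$, where $b$ is the left-continuous quantile function of the average bid distribution, with $b(0)=0$. Bidders with value zero have the lowest triples, so
\begin{equation}\label{eq:zero}
G_i(t)=t\qquad\text{for all $i$ and all }t\le F(0).
\end{equation}
The winning probability, expected payment and payoff from score $t$ are
\begin{gather*}
H_i(t)=\prod_{j\ne i}G_j(t),\qquad P_i(t)=\alpha_ib(t)H_i(t)+(1-\alpha_i)\int_0^tb\,dH_i,\\
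U_i(v,t)=vH_i(t)-P_i(t).
\end{gather*}
Let $u_i(v)=\sup_tU_i(v,t)$. Suppose $t<s$ and $H_i(t)>0$, and put $h_i=H_i/H_i(t)$. Integration by parts gives
\begin{equation}\label{eq:gain}
\frac{U_i(v,s)-U_i(v,t)}{H_i(t)}=(v-b(s))\,h_i(s)-(v-b(t))+(1-\alpha_i)\int_{[t,s)}h_i\,db .
\end{equation}

Let $Q(p)=\inf\{v\ge0:F(v)\ge p\}$ and $V_i(t)=Q(G_i(t))$. Note that $Q(p)>0$ if and only if $p>F(0)$. Call a score $t>0$ \emph{active} for $i$ if $G_i(s)<G_i(t)$ for all $s<t$.

\begin{lemma}\label{lem:basic}
Almost surely, $T_i$ is active for $i$ and $v_i=V_i(T_i)$. At every $t$ that is active for $i$:
\begin{enumerate}
\item[(a)] $t$ maximizes $U_i(V_i(t),\cdot)$;
\item[(b)] $G_l(t)>0$ for every bidder $l$;
\item[(c)] $b(t)\le V_i(t)$, with strict inequality if $\alpha_i>0$ and $V_i(t)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be the highest bid of $i$'s rivals. For $0\le x\le v$, put
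\[
W(v,x)=\E\big[(v-\alpha_ix-(1-\alpha_i)M)\,\one\{M\le x\}\big],\qquad t_x=\max\{t:b(t)\le x\}.
\]
Directly from the definitions,
\begin{equation}\label{eq:W}
U_i(v,t)\le W(v,\min\{b(t),v\}),\qquad W(v,x)\le U_i(v,t_x).
\end{equation}
The payoff $W(v,x)$ can be approached by bidding just above $x$. So the equilibrium payoff of value $v$ is at least $u_i(v)$, and $T_i$ almost surely maximizes $U_i(v_i,\cdot)$. For $v>0$ we have $u_i(v)\ge W(v,v/2)>0$, because rivals do not overbid and $0$ is in the support of $F$.

Next, scores increase with values. This is clear if $\alpha_i=0$. Otherwise, suppose values $v<v'$ obtain optimal scores $t>t'$. The two optimality conditions force $H_i(t)=H_i(t')$ and $P_i(t)=P_i(t')$. Since $u_i(v')>0$, this common winning probability is positive, and so $b(t)=b(t')$. The tie rule then gives $t'\ge t$, a contradiction. As $G_i$ is continuous, the first sentence of the lemma follows.

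An active $t$ is a limit from the left of scores that satisfy (a) and the weak inequality in (c). Both pass to the limit, since $b$ and $V_i$ are left-continuous. If $V_i(t)>0$, then $u_i(V_i(t))>0$ gives $H_i(t)>0$, and hence (b). If $V_i(t)=0$, then $t\le F(0)$ and (b) follows from \eqref{eq:zero}. Finally, if $\alpha_i>0$ and $v>0$, then for small $\delta>0$,
\[
W(v,v-\delta)-W(v,v)\ge\delta\big(\alpha_i\Pr[M\le v-\delta]-\Pr[v-\delta<M<v]\big)>0.
\]
By \eqref{eq:W}, a score with $b(t)=v$ is then not optimal for $v$.
\end{proof}

A smaller share makes a bidder more aggressive.

\begin{lemma}\label{lem:order}
If $\alpha_i\le\alpha_j$, then $G_i\le G_j$. In particular, bidders in the same tier have the same score distribution.
\end{lemma}

\begin{proof}
If $\alpha_i=0$, this holds because $i$ bids its value and $j$ does not overbid. So let $\alpha_i>0$, and suppose $G_i(t_0)>G_j(t_0)$. Choose $\lambda>1$ with $G_i(t_0)\ge\lambda G_j(t_0)$, and let $t^*<1$ be the last score at which $G_i\ge\lambda G_j$. Put $p=G_i(t^*)$ and $v=Q(p)$. Then $p>G_j(t^*)\ge F(0)$ by \eqref{eq:zero}, so $v>0$.

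Let $t$ and $s$ be the first scores at which $G_i$ and $G_j$, respectively, reach $p$. Then $t\le t^*<s$. By Lemma \ref{lem:basic}, $t$ is optimal for $i$ with value $v$, $s$ is optimal for $j$ with value $v$, all $G_l(t)$ are positive, and $b(s)<v$.

The ratio $G_i/G_j$ is nonincreasing on $[t,t^*]$, where $G_i$ is constant. It is at least $\lambda$ at $t^*$ and below $\lambda$ afterwards. Hence, normalizing at $t$, we have $h_i\ge h_j$ on $[t,s]$ and $h_i(s)>h_j(s)$. The right side of \eqref{eq:gain} is therefore strictly larger for $i$ than for $j$. But it is nonnegative for $j$ and nonpositive for $i$, a contradiction.
\end{proof}

\section{Revenue Guarantees}

Define the \emph{critical value} of $i$ at score $t$ as the highest value at which $i$ would have no reason to go beyond $t$:
\[
\phi_i(t)=\sup\Big\{v\in[0,\bar v]:\ \sup_{s\le t}U_i(v,s)=u_i(v)\Big\}.
\]
Since $H_i$ is nondecreasing, the set in braces is an interval containing $0$. The function $\phi_i$ is nondecreasing, and its values need not lie in the support of $F$. The next lemma contains the half of Myerson's payment identity that we need.

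\begin{lemma}\label{lem:crit}
For all $i$ and $t$, we have $\phi_i(t)\ge\max\{V_i(t),b(t)\}$ and
\begin{equation}\label{eq:myerson}
\int_0^t\phi_i\,dH_i\ \le\ P_i(t)\ \le\ b(t)H_i(t).
\end{equation}
\end{lemma}

\begin{proof}
If $G_i(t)=0$ then $V_i(t)=0$. Otherwise the first score at which $G_i$ reaches $G_i(t)$ is active, hence optimal for $V_i(t)$. In both cases $\phi_i(t)\ge V_i(t)$. For $s>t$ we have $P_i(s)-P_i(t)\ge b(t)(H_i(s)-H_i(t))$, so $\phi_i(t)\ge b(t)$.

The function $u_i$ is convex and $1$-Lipschitz, with $u_i(0)=0$. If $\phi_i(s)>v$, then just to the right of $v$ it is a supremum of affine functions with slopes at most $H_i(s)$. Its right derivative then satisfies $u_i'(v)\le H_i(s)$. With $w=\phi_i(t)$, and using the continuity of $H_i$, we get
\begin{align*}
\int_0^t\phi_i\,dH_i&=\int_0^w\!\!\int_0^t\one\{\phi_i(s)>v\}\,dH_i(s)\,dv\\
&\le\int_0^w\big(H_i(t)-u_i'(v)\big)\,dv=wH_i(t)-u_i(w)\le P_i(t).
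\end{align*}
The second inequality in \eqref{eq:myerson} holds because $b$ is nondecreasing.
\end{proof}

In a second-price auction, the critical value for beating a rival is that rival's value. In the hybrid auction it can be as low as the rival's bid. To measure where it lies between the two, let $\rho_{ij}(t)$ be the largest $\rho\in[0,1]$ such that
\begin{equation}\label{eq:rho}
\phi_i(t)\ge\rho\,V_j(t)+(1-\rho)\,b(t).
\end{equation}
This is well defined by Lemma \ref{lem:crit}. For $i<j$, put
\[
\kappa_{ij}=\begin{cases}1&\text{if }\alpha_i=\alpha_j,\\[3pt] \Big(1-\dfrac1{m_j}\Big)\dfrac{\alpha_i}{\alpha_j}&\text{if }\alpha_i<\alpha_j.\end{cases}
\]

\begin{lemma}\label{lem:compare}
Let $t$ be active for $j$. If $\alpha_i\ge\alpha_j$, then $\rho_{ij}(t)=1$. If $\alpha_i<\alpha_j$, then $\rho_{ij}(t)\ge\kappa_{ij}$.
\end{lemma}

\begin{proof}
In the first case, $\phi_i(t)\ge V_i(t)\ge V_j(t)$ by Lemmas \ref{lem:order} and \ref{lem:crit}.

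In the second case write $\theta=1-1/m_j$, $\kappa=\kappa_{ij}$, $v=V_j(t)$ and $w=\kappa v+(1-\kappa)b(t)$, so that $b(t)\le w\le v$. We may assume $\kappa>0$. It suffices to show that $U_i(w,s)\le U_i(w,t)$ for all $s>t$. By \eqref{eq:W}, a score with $b(s)>w$ is no better than $t_w$. So we may also assume $b(s)\le w$.

Normalize at $t$, which Lemma \ref{lem:basic}(b) permits. On $[t,s]$ put $y=h_i$, $z=y^\theta$ and $\beta=b-b(t)$. The $m_j$ bidders in $j$'s tier have the same score distribution, so on $[t,s]$,
\[
h_j\ \ge\ \Big(\prod_{l=1}^n\frac{G_l}{G_l(t)}\Big)^{\theta}\ \ge\ z .
\]
The right side of \eqref{eq:gain} is nonpositive for $j$ with value $v$. Since $v\ge b(s)$, it remains so when $h_j$ is replaced by $z$. After integrating by parts, this says
\begin{equation}\label{eq:have}
(v-b(t))(z(s)-1)\le\alpha_j\beta(s)z(s)+(1-\alpha_j)\int_t^s\beta\,dz .
\end{equation}
In the same way, the inequality we want is
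\begin{equation}\label{eq:want}
\kappa\,(v-b(t))(y(s)-1)\le\alpha_i\beta(s)y(s)+(1-\alpha_i)\int_t^s\beta\,dy .
\end{equation}
This is clear if $y(s)=1$. If $y(s)>1$, we have
\[
\frac{z(s)}{z(s)-1}\le\frac1\theta\cdot\frac{y(s)}{y(s)-1}
\qquad\text{and}\qquad
\frac{\int_t^s\beta\,dz}{z(s)-1}\le\frac{\int_t^s\beta\,dy}{y(s)-1}.
\]
The first is the inequality $x^\theta\le1-\theta+\theta x$ at $x=1/y(s)$. The second is Chebyshev's integral inequality, since $\beta$ and $dy/dz=y^{1-\theta}/\theta$ are both nondecreasing. Now multiply \eqref{eq:have} by $\kappa(y(s)-1)/(z(s)-1)$. Because $\kappa\alpha_j/\theta=\alpha_i$ and $\kappa(1-\alpha_j)\le1-\alpha_i$, we obtain \eqref{eq:want}.
\end{proof}

\subsection{The two highest values}
The quantiles $q_i=G_i(T_i)$ are independent and uniform, and $v_i=Q(q_i)$. Call the two bidders with the highest quantiles the \emph{top pair}, and name them $I$ and $J$ so that $T_I>T_J$. Other bidders may outbid both of them, in which case the price can be far below $v_{(2)}$. On average, however, these other bidders do no harm to the following bound.

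\begin{lemma}\label{lem:pair}
$\Rev\ge\E[Z]$, where $Z=\rho_{IJ}(T_J)\,v_J$.
\end{lemma}

\begin{proof}
Reveal the bidders and their scores in decreasing order of score, and let $\mathcal F_l$ be the information after $l$ steps. Given $\mathcal F_l$, the unrevealed scores are independent, each conditioned to lie below the last revealed score. For $l\ge2$, the \emph{current pair} consists of the two revealed bidders with the highest quantiles.

We claim the following. If the bidder $j$ revealed at step $l$, with score $t$, belongs to the current pair, and $i$ is the other member, then
\begin{equation}\label{eq:claim}
\E[Z\mid\mathcal F_l]\le\phi_i(t).
\end{equation}
Write $\rho=\rho_{ij}(t)$. We use backward induction on $l$. For $l=n$ we have $Z=\rho v_j\le\phi_i(t)$ by \eqref{eq:rho}.

Let $l<n$. Let $k$ be whichever of $i$ and $j$ has the higher quantile, let $S$ be the highest unrevealed score, and put $Y=\phi_k(S)$. If the current pair never changes again, then $Z=\rho v_j$. Otherwise, at the first change it becomes $k$ together with a new bidder whose score is at most $S$. By the induction hypothesis, the conditional expectation of $Z$ at that step is at most $Y$. Hence
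\begin{equation}\label{eq:max}
\E[Z\mid\mathcal F_l]\le\E[\max\{\rho v_j,Y\}\mid\mathcal F_l].
\end{equation}

We need two bounds on $Y$. First, the unrevealed bidders are all rivals of $k$, so $S$ is stochastically dominated by the distribution with CDF $H_k/H_k(t)$ on $[0,t]$. By \eqref{eq:myerson},
\[
\E[Y\mid\mathcal F_l]\le b(t).
\]
Second, $Y\le\max\{\phi_i(t),v_j\}$ almost surely. If $k=i$, this is the monotonicity of $\phi_i$. If $k=j$, note that $H_j(S)<H_j(t)$ almost surely, by Lemma \ref{lem:basic}(b) and the continuity of the score distributions. Since $t$ is optimal for $v_j$, for every $v>v_j$ and $s\le S$ we have
\[
U_j(v,t)-U_j(v,s)\ge(v-v_j)\big(H_j(t)-H_j(S)\big)>0 .
\]
So $\phi_j(S)\le v_j$.

If $\phi_i(t)\ge v_j$, the second bound and \eqref{eq:max} give \eqref{eq:claim}. Otherwise $0\le Y\le v_j$, so that $\max\{\rho v_j,Y\}\le\rho v_j+(1-\rho)Y$. The first bound and \eqref{eq:rho} then give
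\[
\E[Z\mid\mathcal F_l]\le\rho v_j+(1-\rho)b(t)\le\phi_i(t).
\]
This proves the claim.

At $l=2$ the claim always applies, with $i$ the winner and $t$ the second-highest score. Taking expectations and using \eqref{eq:myerson},
\[
\E[Z]\le\sum_i\E\Big[\int_0^{T_i}\phi_i\,dH_i\Big]\le\sum_i\E[P_i(T_i)]=\Rev.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
In every equilibrium, $\Rev\ge\Gamma(\alpha)\,R_0$, where
\[
\Gamma(\alpha)=\binom n2^{-1}\sum_{i<j}\kappa_{ij}.
\]
In particular, $\Rev/R_0$ is at least the probability that two distinct, randomly chosen bidders are in the same tier.
\end{proposition}

\begin{proof}
If the top pair is $\{i,j\}$ with $i<j$, then Lemma \ref{lem:compare} gives $Z\ge\kappa_{ij}v_{(2)}$, whichever of the two has the higher score. The quantiles are i.i.d., so the unordered top pair is uniformly distributed and independent of $v_{(2)}$. Now apply Lemma \ref{lem:pair}.
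\end{proof}

\subsection{Two tiers}
When two tiers have similar shares, their bids must interleave, and this yields more revenue.

\begin{proposition}\label{prop:two}
Suppose there are two tiers $A$ and $B$, with sizes $n_A$ and $n_B$ and shares $\alpha_A<\alpha_B$. In every equilibrium, $\Rev/R_0$ is at least the quantity in \eqref{eq:two}.
\end{proposition}

\begin{proof}
If $r\le1-1/n_A$, then \eqref{eq:two} equals $\Gamma(\alpha)$. So assume $r>1-1/n_A$, and put
\[
a=\frac{(n_B-1)r}{n_B},\qquad a'=\frac{n_Ar-n_A+1}{n_B}>0 .
\]
Note that $a+a'\le1$. By Lemma \ref{lem:order} we may index functions by tiers. Write $\rho=\rho_{AB}$.

\emph{Step 1: every $t>F(0)$ that is active for $A$ is active for $B$.} Suppose not, and let $t'<t$ be the first score at which $G_B$ reaches $G_B(t)$. Since $G_B(t)\ge G_A(t)>F(0)$, the score $t'$ is active for $B$ and $v=V_B(t')$ is positive. By Lemma \ref{lem:basic}, $v>b(t')$ and $G_A(t')>0$.

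As $G_A(t')<G_A(t)$, for every $\lambda<1$ close to $1$ there is an $s\in(t',t]$ that is active for $A$ and has $G_A(t')/G_A(s)=\lambda$. Moreover $V_A(s)\le V_B(s)=v$. Put $\beta=b(s)-b(t')$. A bidder in $B$ with value $v$ weakly prefers $t'$ to $s$, and a bidder in $A$ with value $V_A(s)$ weakly prefers $s$ to $t'$. Bounding the integrand in \eqref{eq:gain} by its values at the endpoints, we get
\[
(v-b(s))(\lambda^{-n_A}-1)\le\alpha_B\beta,\qquad \alpha_A\beta\le(v-b(t'))(1-\lambda^{n_A-1}).
\]
The second inequality shows that $\beta\to0$ as $\lambda\to1$. Combine the two, divide by $1-\lambda$, and let $\lambda\to1$. The result is $n_Ar\le n_A-1$, a contradiction.

\emph{Step 2: for almost every $t$,}
\begin{equation}\label{eq:local}
\rho(t)\,G_B'(t)\ge a\,G_B'(t)+a'\,G_A'(t).
\end{equation}
For $t<F(0)$ we have $\rho=G_A'=G_B'=1$, so this holds. Take $t\in(F(0),1)$ at which $G_A$, $G_B$ and $b$ are differentiable. A score at which $G_l'>0$ is active for $l$. So if $G_A'(t)=0$, then \eqref{eq:local} follows from Lemma \ref{lem:compare}.

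If $G_A'(t)>0$, then $t$ is active for both tiers by Step 1. The first-order condition $(V_l-b)H_l'/H_l=\alpha_lb'$ therefore holds at $t$ for $l=A,B$. With $g_l=G_l'/G_l$ and $\rho_0=(V_A-b)/(V_B-b)$, the two conditions give
\[
\rho_0\big((n_A-1)g_A+n_Bg_B\big)=r\big(n_Ag_A+(n_B-1)g_B\big).
\]
We have $0\le\rho_0\le\rho\le1$, because $b\le V_A\le V_B$ and $\phi_A\ge V_A$. Hence $\rho g_B\ge ag_B+a'g_A$. Multiplying by $G_B$ and using $G_B\ge G_A$ gives \eqref{eq:local}.

\emph{Step 3: integration.} Fix $i\in A$ and $j\in B$. When these two form the top pair, $Z\ge\rho(T_j)v_{(2)}$. Indeed, if $j$ has the higher score, then even $Z\ge v_{(2)}$ by Lemma \ref{lem:compare}. Let
\[
\omega(q)=\int_0^1Q(\min\{p,q\})\,\min\{p,q\}^{n-2}\,dp .
\]
This is the expectation of $v_{(2)}\one\{\text{the top pair is }\{i,j\}\}$ given $q_j=q$. It is nondecreasing, and $\int_0^1\omega=R_0/\binom n2$. By \eqref{eq:local} and $G_B\ge G_A$, the pair contributes to $\E[Z]$ at least
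\[
\int\rho\,\omega(G_B)\,dG_B\ \ge\ a\int\omega(G_B)\,dG_B+a'\int\omega(G_A)\,dG_A\ =\ (a+a')\,\frac{R_0}{\binom n2}.
\]
Each pair within a tier contributes at least $R_0/\binom n2$. Summing over pairs and applying Lemma \ref{lem:pair} gives \eqref{eq:two}.
\end{proof}

\section{Rare Opportunities}

We now turn to upper bounds on $\gamma$. Suppose each searcher finds an opportunity worth $1$ with a small probability $\varepsilon$, and otherwise has value $0$. Then $R_0=\binom n2\varepsilon^2+O(\varepsilon^3)$, so each pair of bidders accounts for about $\varepsilon^2$ of revenue. An independent searcher has no hope of profitably beating an integrated builder who has found an opportunity. It therefore sets a small tip with only the other independent searchers in mind, and the integrated builder beats that tip at almost no cost. The revenue of the mixed pairs disappears.

\subsection{An explicit equilibrium}
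For general shares we use the top-down construction of \citet{bl}, and verify everything we need from it. Let $n_0$ be the number of bidders with share $0$. If $n_0=n$ the auction is second-price, so assume $n_0<n$. For $n_0<l<n$, let $c_l$ be the unique positive solution of
\[
\sum_{j\ge l}(1-\alpha_j/c_l)^+=1 .
\]
Then $c_l>\alpha_{l+1}$, and $c_l$ is nondecreasing in $l$.

Give each bidder $j>n_0$ one unit of mass, and run a clock $\tau$ through the phases $l=n_0+1,\dots,n-1$. In phase $l$, each bidder $j\ge l$ spends its mass at rate $(c_l-\alpha_j)^+$, so the total rate is $c_l$. The phase ends when bidder $l$ has nothing left, and it may have length zero. Among the bidders $j\ge l$ the rates are nonincreasing in $j$, so no one overspends. Let $x_j(\tau)$ be the mass that $j$ has spent by time $\tau$, and let $\bar\tau$ be the total duration. Only bidder $n$ can have mass left at $\bar\tau$. Write $\mu_{jl}$ for the mass that $j$ spends in phase $l$.

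Let $L=-\ln(1-\varepsilon)$, and associate with time $\tau$ the bid $B(\tau)=1-e^{-L(\bar\tau-\tau)}$. Consider the following strategies:
\begin{enumerate}
\item Bidders with share $0$ or value $0$ bid their values.
\item A bidder $j>n_0$ with value $1$ randomizes so that, unconditionally,
\[
\Pr[\,j\text{ bids at most }B(\tau)\,]=e^{-Lx_j(\tau)}\qquad\text{for }0\le\tau\le\bar\tau .
\]
\end{enumerate}

\begin{lemma}\label{lem:rare}
These strategies form an equilibrium. As $\varepsilon\to0$, the ratio $\Rev/R_0$ converges to $\big(\binom{n_0}2+D\big)/\binom n2$, where
\begin{equation}\label{eq:D}
D=\sum_{i>n_0}\alpha_i\int_0^{\bar\tau}x_i\,d\tau=\sum_{n_0<i<j}\Big(\sum_{l\le i}\mu_{jl}+\sum_{l>i}\mu_{jl}\frac{\alpha_i}{c_l}\Big).
\end{equation}
Moreover, $D\le\sum_{n_0<i<j}\alpha_i/\alpha_j$.
\end{lemma}

\begin{proof}
Take $i>n_0$ with value $1$, and let $H$ be the CDF of the highest rival bid. A bid $y\in(0,1)$ earns $(1-y)H(y)+(1-\alpha_i)\int_0^yH$. The derivative of this payoff is $(1-y)H'(y)-\alpha_iH(y)$. It is negative above $B(0)$. At $y=B(\tau)$ it equals $H(y)$ times
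\begin{equation}\label{eq:sign}
\sum_{j>n_0,\,j\ne i}x_j'(\tau)-\alpha_i=
\begin{cases}\min\{c_l,\alpha_i\}-\alpha_i\le0&\text{in phases }l\le i,\\ c_l-\alpha_i>0&\text{in phases }l>i.\end{cases}
\end{equation}
Recall that $c_l$ is nondecreasing and that later phases have lower bids. So as the bid rises, the payoff first increases, is then constant on an interval containing all of $i$'s bids, and then decreases. A bid of $1$ or more earns no more than the limit as $y\uparrow1$, and a bid of $0$ earns no more than the limit as $y\downarrow0$. Only bidder $n$ may bid $0$ with positive probability when its value is $1$. It wins those ties, so it attains the latter limit. Hence the strategies form an equilibrium.

All bids of bidders $j>n_0$ are $O(\varepsilon)$. If exactly one bidder has value $1$, it pays its share of its bid. Two or more have value $1$ with probability $O(\varepsilon^2)$. The price is then $1$ if at least two of them have share $0$, and $O(\varepsilon)$ otherwise. The expected bid of $i>n_0$ is $\varepsilon^2\int_0^{\bar\tau}x_i\,d\tau+O(\varepsilon^3)$. Thus $\Rev=\big(\binom{n_0}2+D\big)\varepsilon^2+O(\varepsilon^3)$, with $D$ given by the first expression in \eqref{eq:D}.

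From here on, all indices exceed $n_0$. In phases $l\le i$, whenever $x_i>0$ we have $\alpha_i=\sum_{j\ne i}x_j'$. In phases $l>i$, we have $x_i=1$ and $\alpha_i=(\alpha_i/c_l)\sum_{j>i}x_j'$. Substitute these into $\alpha_i\int x_i\,d\tau$ and collect the terms that belong to a pair $i<j$. The phases up to $i$ give $\int d(x_ix_j)=\sum_{l\le i}\mu_{jl}$, and the later phases give $\sum_{l>i}\mu_{jl}\alpha_i/c_l$. This is the second expression in \eqref{eq:D}.

The last claim is a version of Bulow and Levin's comparison of equilibrium and competitive profits. Put
\[
N_i(\tau)=\sum_{j\ne i}(1-x_j(\tau)),\qquad \pi_i=\max_{\tau}\big\{N_i(\tau)-\alpha_i(\bar\tau-\tau)\big\}.
\]
By \eqref{eq:sign}, the maximum is attained at all times at which $i$ spends mass. For $i=n$ it is also attained at $\bar\tau$, so $\pi_n=0$. Integrating against $dx_i$ and summing over $i$ gives $\sum_i\pi_i=\binom{n-n_0}2-D$.

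For $i<n$, let $\tau$ be the time at which $i+1$ starts spending, or $\bar\tau$ if it never does. This time attains $\pi_{i+1}$, and $x_j(\tau)=0$ for all $j>i$. Hence $N_i(\tau)\ge n-i$ and $N_i(\tau)\ge N_{i+1}(\tau)$, so that
\[
\frac{\pi_i}{\alpha_i}\ge\frac{N_i(\tau)}{\alpha_i}-(\bar\tau-\tau)\ge(n-i)\Big(\frac1{\alpha_i}-\frac1{\alpha_{i+1}}\Big)+\frac{\pi_{i+1}}{\alpha_{i+1}} .
\]
By downward induction, $\pi_i\ge\sum_{j>i}(1-\alpha_i/\alpha_j)$. Summing over $i$ gives the claim.
\end{proof}

Say that the tiers are \emph{separated} if $\alpha_i\le(1-1/m_i)\,\alpha_j$ whenever $\alpha_i<\alpha_j$. With ten bidders in each tier, for example, each share has to be at least ten percent below the next. We can now state the main result.

\begin{proposition}\label{prop:exact}
The worst-case revenue ratio satisfies the following.
\begin{enumerate}
\item[(a)] If the tiers are separated, then $\gamma(\alpha)=\Gamma(\alpha)$.
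\item[(b)] If there are two tiers, separated or not, then $\gamma(\alpha)$ equals \eqref{eq:two}.
\item[(c)] For any shares with $K$ tiers, reading $0/0$ as $1$,
\[
0\ \le\ \binom n2^{-1}\sum_{i<j}\frac{\alpha_i}{\alpha_j}\ -\ \gamma(\alpha)\ \le\ \frac{2(K-1)}n .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Consider a tier with a positive share and at least two members, the first of which is $l$. Separation gives $c_l=\alpha_l/(1-1/m_l)$, and no later tier spends in phase $l$. So the whole tier spends all its mass in that phase, and the phases of its other members have length zero. A single-member tier with a positive share must be the last tier, and it spends nothing. The term of each pair in \eqref{eq:D} is therefore $\kappa_{ij}$. The remaining $\kappa_{ij}$ sum to $\binom{n_0}{2}$. Hence Lemma \ref{lem:rare} matches Proposition \ref{prop:lower}.

(b) If $r\le1-1/n_A$, this is (a). Otherwise $n_0=0$ and $c_1=(n_A\alpha_A+n_B\alpha_B)/(n-1)>\alpha_B$. Take $a$ and $a'$ from the proof of Proposition \ref{prop:two}. In phase $1$, tier $A$ spends all its mass, and each member of $B$ spends
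\[
\mu=\frac{c_1-\alpha_B}{c_1-\alpha_A}=\frac{a'}{1-a}.
\]
If $n_B\ge2$, the rest is spent in phase $n_A+1$, where $\alpha_A/c_{n_A+1}=a$. If $n_B=1$, the rest is not spent and $a=0$. Each mixed pair thus contributes $\mu+(1-\mu)a=a+a'$ to \eqref{eq:D}, and each pair within a tier contributes $1$. This matches Proposition \ref{prop:two}.

(c) The left inequality is the last claim of Lemma \ref{lem:rare}. For the right one, we have $\alpha_i/\alpha_j-\kappa_{ij}=0$ within a tier and $\alpha_i/\alpha_j-\kappa_{ij}\le1/m_j$ across tiers. For each $i<n$, these differences sum over $j>i$ to at most $K-1$. Now apply Proposition \ref{prop:lower}.
\end{proof}

\subsection{Integrated and independent builders}
We return to the auction of \citet{pr}, with $n_A\ge1$ bidders of share $0$ and $n_B\ge1$ bidders of share $1$. Their model assumes a density. The worst case does not depend on atoms, mixing or the tie rule.

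\begin{proposition}\label{prop:density}
In this auction,
\[
\gamma=1-\frac{2n_An_B}{n(n-1)},
\]
which is the constant in \eqref{eq:herf}. The infimum is the same if we allow only distributions with a density and pure-strategy equilibria in which ties have probability zero.
\end{proposition}

\begin{proof}
The formula is Proposition \ref{prop:exact}(a). For the second claim, let $\varepsilon$ be small and $\delta=\varepsilon^3$. Let values be uniform on $[0,\delta]$ with probability $1-\varepsilon$, and uniform on $[1,1+\delta]$ otherwise. Let $Y$ be the highest of $n_B-1$ draws, with $Y=0$ if $n_B=1$. Let the independent bidders use
\[
\sigma(v)=\frac{n-1}{n}\,v\quad\text{for }v\le\delta,\qquad \sigma(v)=\E\big[\max\{\delta,Y\}\mid Y\le v\big]\quad\text{for }v\ge1 .
\]
All these bids are $O(\varepsilon)$.

The probability of winning with a bid $y$ is proportional to $y^{n-1}$ on $[0,\sigma(\delta)]$ and to $y^{n_A}$ on $[\sigma(\delta),\delta]$. Since $1\le n_A\le n-1$, it follows that $\sigma(v)$ is optimal for $v\le\delta$, and that a value $v\ge1$ prefers the bid $\delta$ to all lower bids. For $v\ge1$, a bid of $1$ or more earns at most $\delta$, which is less than the bid $\delta$ earns. Bids in $[\delta,1)$ beat all integrated builders with the constant probability $(1-\varepsilon)^{n_A}$. On that range the problem is a first-price auction with $n_B$ bidders and reserve $\delta$, for which $\sigma$ is the standard equilibrium. So we have an equilibrium.

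The price is the larger of the highest independent bid and the second-highest integrated value, where a missing order statistic counts as $0$. The expectation of the first is at most $\delta$ plus the expected second-highest independent value. Hence
\[
\Rev\le\Big(\binom{n_A}2+\binom{n_B}2\Big)\varepsilon^2+O(\varepsilon^3),\qquad R_0=\binom n2\varepsilon^2+O(\varepsilon^3).\qedhere
\]
\end{proof}

If a neutral builder has exclusive access to its searcher, it can keep the winning margin. The proposer then receives only the second-highest bid.

\begin{observation}\label{obs:proposer}
In the same auction, the worst-case ratio of the expected second-highest bid to $R_0$ is $\binom{n_A}2/\binom n2$.
\end{observation}

\begin{proof}
When the top pair is integrated, the second-highest bid is $v_{(2)}$. This gives the lower bound. In the equilibrium of Proposition \ref{prop:density}, the expected second-highest bid is $\binom{n_A}2\varepsilon^2+O(\varepsilon^3)$.
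\end{proof}

Can partial integration raise revenue instead? Not if $F$ has a positive density $f$ and the virtual value $v-(1-F(v))/f(v)$ is increasing. Revenue is then the expected virtual value of the winner \citep{myerson}, which is largest when the highest value wins. Without such a condition, the gain has no bound.

\begin{observation}
With $n_B=1$ and any $n_A\ge1$, the ratio $\Rev/R_0$ can be arbitrarily large.
\end{observation}

\begin{proof}
Let the value be $1/\varepsilon$ with probability $\eta=\varepsilon^{3/2}$, be $1$ with probability $\varepsilon$, and be $0$ otherwise. The independent bidder simply best responds to truthful rivals. With value $1/\varepsilon$ it bids $1$ rather than $0$, because $(1-\varepsilon)(1-\eta)^{n_A}>(1-\varepsilon-\eta)^{n_A}$. The price is never below its bid, so $\Rev\ge\varepsilon^{3/2}$. On the other hand, $R_0\le\binom n2\big((\varepsilon+\eta)^2+\eta^2/\varepsilon\big)=O(\varepsilon^2)$.
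\end{proof}

\section{Conclusion}

With symmetric private values, the threat to revenue comes from differences between bidders' payment rules. A market that moves from neutral to integrated building ends with the revenue it started with, but it can lose about half of that revenue along the way. Between two tiers, the worst case depends on the ratio of their shares. So against fully integrated builders, a common refund to the independent searchers improves the guarantee only if it is complete.

We have not determined $\gamma$ exactly for three or more tiers that are not separated, and the estimate in Proposition \ref{prop:exact}(c) is informative only when $K$ is small relative to $n$. Our worst cases also rely on rare opportunities and irregular distributions. The sharp constant for regular distributions remains open.

\begin{thebibliography}{99}

\bibitem[Arozamena and Weinschelbaum(2009)]{aw}
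Arozamena, L., and F. Weinschelbaum (2009): ``The Effect of Corruption on Bidding Behavior in First-Price Auctions,'' \emph{European Economic Review}, 53, 645--657.

\bibitem[Bulow and Levin(2006)]{bl}
Bulow, J., and J. Levin (2006): ``Matching and Price Competition,'' \emph{American Economic Review}, 96, 652--668.

\bibitem[Burguet and Perry(2009)]{bp}
Burguet, R., and M. K. Perry (2009): ``Preferred Suppliers in Auction Markets,'' \emph{RAND Journal of Economics}, 40, 283--295.

\bibitem[G\"uth and van Damme(1986)]{gvd}
G\"uth, W., and E. van Damme (1986): ``A Comparison of Pricing Rules for Auctions and Fair Division Games,'' \emph{Social Choice and Welfare}, 3, 177--198.

\bibitem[Hartline, Hoy, and Taggart(2023)]{hht}
Hartline, J., D. Hoy, and S. Taggart (2023): ``Robust Analysis of Auction Equilibria,'' arXiv:2310.03702.

\bibitem[Maskin and Riley(2000)]{mr}
Maskin, E., and J. Riley (2000): ``Equilibrium in Sealed High Bid Auctions,'' \emph{Review of Economic Studies}, 67, 439--454.

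\bibitem[Mazorra, Pan, and Schlegel(2026)]{mps}
Mazorra, B., M. Pan, and C. Schlegel (2026): ``Competing Auctions in Intermediated Markets,'' arXiv:2606.06633.

\bibitem[Myerson(1981)]{myerson}
Myerson, R. B. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.

\bibitem[Pai and Resnick(2023)]{pr}
Pai, M. M., and M. Resnick (2023): ``Structural Advantages for Integrated Builders in MEV-Boost,'' arXiv:2311.09083.

\bibitem[van Beek, Brokkelkamp, and Sch\"afer(2022)]{bbs}
van Beek, A., R. Brokkelkamp, and G. Sch\"afer (2022): ``Corruption in Auctions: Social Welfare Loss in Hybrid Multi-Unit Auctions,'' in \emph{Proceedings of AAMAS 2022}.

\end{thebibliography}

\end{document}
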